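# Oracle lower bounds for linear optimization over a submodular polyhedron intersected with a box, with an application to randomized submodular minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The decomposition algorithm of Shioura, Shakhlevich and Strusevich maximizes a linear function of $n$ variables over a submodular polyhedron intersected with a box. It solves $O(n)$ submodular minimization problems of total size at most $n\log_2 n+O(n)$. We prove that this is optimal among randomized algorithms that access the rank function only through such minimizations and through evaluations. If a minimization over $h$ elements costs $h+1$ and an evaluation costs $1$, then finding the optimal value costs $\Omega(n\log n)$ in the worst case. With at most $k\ge 2$ distinct weights, the optimal cost is $\Theta(n\log k)$. For algorithms that make $o(n\log n)$ calls, the leading constant in the total size is also optimal. The same construction shows that randomized minimization of a submodular function requires $\Omega(n\log n)$ evaluations, which answers a question of Chakrabarty, Graur, Jiang and Sidford. The hard functions take integer values of polynomial bit length.

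**Keywords** Submodular optimization · Decomposition · Oracle complexity · Lower bounds · Randomized algorithms

**Mathematics Subject Classification** 90C27 · 90C60 · 68Q17

## 1 Introduction

In many resource allocation models, the amounts given to $n$ activities are restricted in two ways: each amount must lie in its own interval, and each group of activities has a joint capacity. When the capacities are submodular and the profit is linear, we obtain a linear program over a submodular polyhedron intersected with a box. We call it Problem (LP). Preemptive scheduling with controllable processing times is a rich source of such problems [14].

Shioura, Shakhlevich and Strusevich [12] solve Problem (LP) by recursive decomposition. Their algorithm needs only one problem-specific routine, which minimizes the rank function minus a linear function over the sets lying between two given sets. If the routine takes time linear in the number of undecided elements, the whole algorithm takes $O(n\log n)$ time. In each of the three scheduling applications in [12], the routine is linear up to a factor that depends only on the number of machines. Removing the factor $\log n$ from the general method would therefore speed up all of these algorithms at once.

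We show that the factor cannot be removed as long as the routine is used as a black box. The algorithms that we rule out need not be recursive. They may call the routine on arbitrary subproblems with arbitrary linear functions, evaluate the rank function at unit cost, use randomization, and do any other computation free of charge. In particular, the bound is unrelated to the cost of sorting the weights.

Our instances hide a chain of sets whose description takes about $n\log n$ bits. The difficulty is that a single value of the rank function is long enough to encode the entire chain. We construct a random submodular function for which an evaluation gives away, in an amortized sense, only a constant number of bits about the chain. This also yields a superlinear lower bound for randomized submodular function minimization.

The rest of the paper has the following structure. Section 2 reviews the earlier work. Section 3 defines the oracle model and recalls the upper bound. The hard instances are constructed in Sect. 4, and Sect. 5 bounds what an algorithm can learn about them. The lower bounds are derived in Sect. 6. Section 7 discusses their scope.

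## 2 Decomposition algorithms and oracle lower bounds: a review

In this section, we recall the known upper bounds for Problem (LP) and the lower bounds that are closest to ours. Logarithms are to base 2.

*Decomposition algorithms* Recursive restriction and contraction go back to Fujishige [6] and Groenevelt [10], who treat separable nonlinear objectives; see also [7]. Their recursion can have linear depth. For Problem (LP), the algorithm of [12] splits at the median weight and has depth $\log n+O(1)$. Theorem 4 of [12] accordingly bounds its running time by $O(\log n)$ times the time needed to solve and split one subproblem of size $n$. Further applications appear in [13, 14].

Problem (LP) can also be viewed as a monotone sequence of minimization problems. Certain algorithms solve such a sequence within their own time bound for a single problem; see Gallo et al. [8] for minimum cuts and Fleischer and Iwata [4] for submodular functions. These methods reuse the internal state of a particular algorithm. Our result shows that no black-box reduction gives the same guarantee for a linear-time routine. We know of no earlier superlinear lower bound for Problem (LP) in a model that allows minimization calls.

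*Lower bounds for evaluation oracles* Harvey [11] and Graur et al. [9] show that deterministic minimization of a submodular function needs $n$ and $2n$ evaluations, respectively. A linear bound for randomized algorithms follows from [3]. Chakrabarty et al. [2] prove an $\Omega(n\log n)$ bound for deterministic algorithms and ask for a superlinear bound for randomized ones. These bounds do not carry over to our model, in which one call of cost $n+1$ minimizes the function.

We borrow one idea from [2]. Their functions consist of layers at rapidly decreasing scales, and a dominating linear term restores submodularity at sets that fail the test of a layer. Their layers use disjoint groups of elements. Ours form a binary tree, each element takes part in a logarithmic number of them, and the linear terms have random coefficients.

In a layered function, a value reveals the layer at which the set fails, and randomized algorithms can sometimes exploit such information. In a hidden permutation game with feedback of this kind, Afshani et al. [1] show that randomization reduces the number of queries from $\Theta(n\log n)$ to $\Theta(n\log\log n)$. Section 5.1 shows that no such saving occurs for our tree.

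Fox and Woodruff [5] prove a randomized lower bound for finding a minimum cut by comparisons. They hide the minimizer among the prefixes of an unknown ordering, as we do in Sect. 6.2. A comparison has a constant number of outcomes, so that the transcripts can be counted directly. In our setting exact values are returned.

Table 1 lists the bounds. There, $q$ is the number of calls and $V$ is their total size, as defined in Sect. 3.2.

**Table 1** Known and new bounds; the new lower bounds hold for randomized algorithms

| Problem | Measure | Previously known | This paper |
|---|---|---|---|
| (LP) | $V+q$ | $O(n\log n)$ [12] | $\Omega(n\log n)$, Sect. 6.1 |
| Value of (LP), at most $k\ge2$ distinct weights | $V+q$ | $O(n\log k)$, method of [12] | $\Omega(n\log k)$, Sect. 6.1 |
| (LP), with $q=O(n)$ | $V$ | $\le n\log n+O(n)$ [12] | $\ge n\log n-O(n\log\log n)$, Sect. 6.1 |
| Submodular minimization | Evaluations | $\Omega(n\log n)$ deterministic [2], $\Omega(n)$ randomized [3] | $\Omega(n\log n)$, Sect. 6.2 |

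## 3 LP problems with submodular constraints: oracle formulation

In Sect. 3.1 we state the problem and the two known facts that we use. In Sect. 3.2 we define the model and express the result of [12] in it.

### 3.1 Preliminaries

Let $N=\{1,\dots,n\}$. For a vector $\mathbf p$ and a set $X\subseteq N$, write $p(X)=\sum_{j\in X}p(j)$. The symmetric difference of sets is denoted by $\triangle$. A function $\varphi:2^N\to\mathbb R$ is *submodular* if

$$\varphi(X)+\varphi(X')\ge\varphi(X\cup X')+\varphi(X\cap X'),\qquad X,X'\subseteq N. \tag{1}$$

It is a *polymatroid rank function* if it is also non-decreasing and $\varphi(\emptyset)=0$. Given a submodular $\varphi$ with $\varphi(\emptyset)=0$ and non-negative weights $w(j)$, we study

$$\text{(LP):}\qquad \max\Big\{\sum_{j\in N}w(j)p(j)\ \Big|\ p(X)\le\varphi(X)\ \ (X\subseteq N),\quad \underline{\mathbf p}\le\mathbf p\le\overline{\mathbf p}\Big\}.$$

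All instances are assumed to be feasible. Let $w_1>\dots>w_k$ be the distinct weights, and put $w_{k+1}=0$ and $X_i=\{j\in N\mid w(j)\ge w_i\}$.

**Theorem 1** (cf. [12, Theorems 1 and 2]) *The optimal value of Problem (LP) is $\sum_{i=1}^k(w_i-w_{i+1})\tilde\varphi(X_i)$, where*

$$\tilde\varphi(X)=\min_{Y\subseteq N}\{\varphi(Y)+\overline p(X\setminus Y)-\underline p(Y\setminus X)\}. \tag{2}$$

*If $N$ is listed in non-increasing order of weight, the increments of $\tilde\varphi$ along the prefixes of the list form an optimal solution.*

The minimizers of a submodular function are closed under intersection, so there is a smallest one.

**Theorem 2** (cf. [15]) *If $\varphi$ is submodular and $\boldsymbol\lambda\le\boldsymbol\lambda'$, then the smallest minimizer of $\varphi(Y)-\lambda(Y)$ is contained in the smallest minimizer of $\varphi(Y)-\lambda'(Y)$.*

### 3.2 Calls and their cost

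An algorithm receives $\mathbf w$, $\underline{\mathbf p}$ and $\overline{\mathbf p}$ explicitly, and learns about $\varphi$ only through *calls*. A call is a triple $(K,H,\boldsymbol\lambda)$, where $K,H\subseteq N$ are disjoint and $\boldsymbol\lambda\in\mathbb R^H$. The oracle finds the smallest set $Y$ that attains

$$\min_{Y\subseteq H}\{\varphi(K\cup Y)-\lambda(Y)\}, \tag{3}$$

and *returns* the set $K\cup Y$ together with the exact value $\varphi(K\cup Y)$. Problem (3) is the one solved in [12] to find an "instrumental set"; see formula (30) there.

The *size* of a call is $|H|$ and its *cost* is $|H|+1$. A call of size zero is an *evaluation*. A *$(q,V)$-algorithm* makes, in every run, at most $q$ calls of total size at most $V$. Calls may be chosen adaptively and at random, and all other computation is free.

The next statement is the decomposition of [12], arranged so that equal weights are treated together. We include the short proof to exhibit the constant.

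**Theorem 3** (cf. [12]) *For instances with at most $k$ distinct weights, the optimal value of Problem (LP) can be found by a deterministic $(k,\,n\lceil\log(k+1)\rceil)$-algorithm. For arbitrary instances, an optimal solution can be found by a deterministic $(n,\,n\lceil\log(n+1)\rceil)$-algorithm.*

*Proof* Let $\boldsymbol\lambda_i$ agree with $\overline{\mathbf p}$ on $X_i$ and with $\underline{\mathbf p}$ elsewhere, and let $Z_i$ be the smallest minimizer of $\varphi(Y)-\lambda_i(Y)$. By (2),
$$\tilde\varphi(X_i)=\overline p(X_i)+\varphi(Z_i)-\lambda_i(Z_i).$$
Put $Z_0=\emptyset$ and $Z_{k+1}=N$. By Theorem 2, $Z_0\subseteq Z_1\subseteq\dots\subseteq Z_{k+1}$.

If $Z_s$ and $Z_t$ are known and $s<i<t$, one call with $K=Z_s$ and $H=Z_t\setminus Z_s$ returns $Z_i$ and $\varphi(Z_i)$. Take $i=\lfloor(s+t)/2\rfloor$ and recurse on both sides. There are $\lceil\log(k+1)\rceil$ levels, and the sets $H$ on each level are disjoint. For the second claim, apply the same procedure to all $n$ prefixes in Theorem 1. □

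## 4 Construction of hard instances

In this section, we construct submodular functions that are small on a hidden chain and large elsewhere, and turn them into instances of Problem (LP). Throughout Sects. 4 and 5,

$$k=2^D,\qquad n=k(b+1),$$

where $D$ and $b$ are positive integers.

### 4.1 A hidden chain and its tree

The elements $1,\dots,k$ are called *markers*, and the other $kb$ elements are called *hidden*. A *layout* is an ordered partition $\pi=(E_1,\dots,E_k)$ of $N$ in which $E_i$ consists of marker $i$ and $b$ hidden elements. Its *chain sets* are

$$Y_i=E_1\cup\dots\cup E_i,\qquad 0\le i\le k.$$

The sets $Y_1,\dots,Y_{k-1}$ are the *proper* chain sets.

Consider the complete binary tree with root $(0,k]$ in which an internal node $v=(s,t]$ has the *midpoint* $c(v)=(s+t)/2$ and the children $(s,c(v)]$ and $(c(v),t]$. The leaves are the nodes $(i-1,i]$. The *height* of $(s,t]$ is $\log(t-s)$. For a node $v=(s,t]$, define

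$$E_v=Y_t\setminus Y_s,\qquad \mathcal I_v=\{X\mid Y_s\subseteq X\subseteq Y_t\}.$$

The family of the root is $2^N$. The families of the two children of $v$ are contained in $\mathcal I_v$ and share only the chain set $Y_{c(v)}$. Hence, if $X$ is not a chain set, the nodes $v$ with $X\in\mathcal I_v$ form a path starting at the root. We call its last node the *home* of $X$.

Define the scales

$$\rho=12\,(n+1)!,\qquad M(d,j)=\rho^{(n+1)d+1-j},\qquad 0\le d\le D,\quad 0\le j\le n.$$

Apart from the layout, our function depends on two groups of integer parameters:

- *chain values* $\xi_0,\dots,\xi_k\in\{0,1,\dots,12k\}$;
- *coefficients* $a_v(j)$, for each internal node $v$ and each $j\in\{0\}\cup N$, which satisfy $M(d,j)\le a_v(j)<2M(d,j)$, where $d$ is the height of $v$.

The function is given by

$$f(X)=\begin{cases}\xi_i, & \text{if } X=Y_i,\\ \rho, & \text{if } X \text{ is not a chain set and its home is a leaf},\\ a_v(0)+a_v(X\triangle Y_{c(v)}), & \text{if the home of } X \text{ is an internal node } v.\end{cases} \tag{4}$$

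Since $\rho>12k$, a set $X$ is a chain set if and only if $f(X)<\rho$.

### 4.2 Submodularity

Put $\beta_d=4M(d,0)$. The coefficients of a node of height $d$ sum to less than $2\sum_jM(d,j)\le\beta_d$. A member of $\mathcal I_v$ is either a chain set or has its home in the subtree of $v$. Thus, for a node $v$ of height $d$,

$$0\le f(X)<\beta_d,\qquad X\in\mathcal I_v. \tag{5}$$

If $d\ge1$, we also have

$$a_v(j)\ge M(d,n)=\rho M(d-1,0)\ge\beta_{d-1},\qquad 0\le j\le n. \tag{6}$$

In words, each coefficient of a node exceeds all values that occur below that node. This is enough for submodularity.

**Lemma 1** *For every choice of the layout, the chain values and the coefficients, the function $f$ is submodular.*

*Proof* We prove by induction on the height $d$ of $v$ that $f$ satisfies (1) for $X,X'\in\mathcal I_v$. We may assume that neither set contains the other.

If $v$ is a leaf, then neither set is an end of $\mathcal I_v$. Hence $f(X)=f(X')=\rho$, which is the largest value of $f$ on $\mathcal I_v$, and (1) holds.

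Let $v$ be internal. Write $C=Y_{c(v)}$ and $g(Z)=a_v(0)+a_v(Z\triangle C)$. The function $g$ satisfies (1) with equality. If $Z$ has home $v$, then $f(Z)=g(Z)$. Every other $Z\in\mathcal I_v$ belongs to the family of a child, and then $f(Z)<\beta_{d-1}\le g(Z)$ by (5) and (6). Thus $f\le g$ on $\mathcal I_v$.

*Case 1: both sets have home $v$.* Then
$$f(X)+f(X')=g(X\cup X')+g(X\cap X')\ge f(X\cup X')+f(X\cap X').$$

*Case 2: neither set has home $v$.* Every set in the family of the left child is contained in every set in the family of the right child. Hence $X$ and $X'$ belong to the family of the same child, and the induction hypothesis applies.

*Case 3: exactly one set, say $X$, has home $v$.* Suppose first that $X'\subseteq C$. Then $X\cap X'$ belongs to the family of the left child, and $X'\setminus X$ is a non-empty subset of $C\setminus X$. By (5) and (6),
$$f(X\cup X')+f(X\cap X')\le g(X)-a_v(X'\setminus X)+\beta_{d-1}\le f(X).$$
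Otherwise $X'\supseteq C$. Then $X\cup X'$ belongs to the family of the right child, and $X\setminus X'$ is a non-empty subset of $X\setminus C$, so that
$$f(X\cap X')+f(X\cup X')\le g(X)-a_v(X\setminus X')+\beta_{d-1}\le f(X).$$
In both situations (1) follows from $f(X')\ge0$. □

### 4.3 Rank functions, bounds and weights

Let $\xi_0=0$ and $U=\beta_D$, and define

$$\varphi(X)=f(X)+U|X|. \tag{7}$$

By Lemma 1 and (5), $\varphi$ is an integer-valued polymatroid rank function. Its values have $O(n^2\log^2n)$ bits. Set all lower bounds to zero, and put

$$\begin{aligned}\overline p(i)&=2U, & w(i)&=k+1-i && \text{for a marker } i,\\ \overline p(j)&=U, & w(j)&=k && \text{for a hidden element } j.\end{aligned} \tag{8}$$

The zero vector is feasible, and there are $k$ distinct weights. The explicit data (8) depend only on $n$ and $k$. The next lemma shows that every chain value affects the optimum.

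**Lemma 2** *The optimal value of the instance (7), (8) is $W_0+\xi_1+\dots+\xi_k$, where $W_0$ depends only on $n$ and $k$.*

*Proof* The set $X_i$ consists of all hidden elements and the markers $1,\dots,i$. For $Y\subseteq N$, let $e_i(Y)$ be the number of markers in $Y\triangle X_i$. Then
$$\varphi(Y)+\overline p(X_i\setminus Y)=U|X_i|+f(Y)+Ue_i(Y).$$
The sum $f(Y)+Ue_i(Y)$ equals $\xi_i$ for $Y=Y_i$. It is at least $U$ for any other chain set, and at least $\rho$ for any remaining set. Hence $\tilde\varphi(X_i)=U|X_i|+\xi_i$. Theorem 1 gives the claim with $W_0=U\sum_i|X_i|$. □

## 5 Analysis of the information obtained by an algorithm

In this section, we bound the probability that many chain sets are returned to an algorithm. We fix the chain values and a deterministic $(q,V)$-algorithm whose calls refer to $f$. The layout and all coefficients are chosen independently and uniformly from their ranges.

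It is convenient to give homes to the chain sets as well. For a set $X$, let $P(X)$ be the path from the root to the leaf $(i-1,i]$, where
$$i=\max\{1,\lceil |X|/(b+1)\rceil\}.$$
This path does not depend on the layout. If $X$ is a chain set, then $X\in\mathcal I_v$ for all nodes $v$ of $P(X)$, and we define its home to be the leaf of $P(X)$. If $X$ is not a chain set and has home $(s,t]$, then $s(b+1)<|X|<t(b+1)$, so its home also lies on $P(X)$.

We say that $X$ *visits* the nodes of $P(X)$ from the root to its home, inclusive. Thus, a node $v$ of $P(X)$ is visited if and only if $X\in\mathcal I_v$.

The *transcript* of a run lists, for each call, the returned set, its home and its value. We consider only transcripts that occur for some layout and coefficients. A call of size $h$ can return at most $2^h$ different sets. The homes are treated in Sect. 5.1 and the values in Sect. 5.2.

### 5.1 Encoding the homes

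Recording each home directly would take $\log(D+1)$ bits, and would lose a factor of order $\log\log n$ in the final bound. We record only those visits that cannot be deduced from earlier ones.

Consider a call that returns $X$. For a node $v$, let $\mathcal X_v$ be the collection of previously returned sets that visit $v$. A non-root node $v$ of $P(X)$ is *certain* for this call if

$$\mathcal X_v\ne\emptyset\qquad\text{and}\qquad\bigcap\mathcal X_v\subseteq X\subseteq\bigcup\mathcal X_v,$$

and *uncertain* otherwise. Let $z_\ell$ be the number of uncertain nodes visited by the set returned in call $\ell$.

**Lemma 3** *The following properties hold for every transcript.*

(i) *The home of the set $X$ returned in call $\ell$ is determined by $X$, by $z_\ell$ and by the transcript of the earlier calls.*

(ii) $\sum_\ell z_\ell\le 2nD$.

*Proof* The uncertain nodes of $P(X)$ are determined by $X$ and the earlier calls. All members of $\mathcal X_v$ lie in $\mathcal I_v$, and so does every set between their intersection and their union. Hence $X$ visits every certain node. The first node of $P(X)$ that is not visited, if there is one, is therefore the $(z_\ell+1)$-th uncertain node. The home is the parent of that node, or the leaf of $P(X)$ if there are only $z_\ell$ uncertain nodes. This proves (i).

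To prove (ii), fix a non-root node $v$. After its first visit, the quantity $|\bigcup\mathcal X_v|-|\bigcap\mathcal X_v|$ is zero. It never decreases, never exceeds $|E_v|$, and increases with each later visit for which $v$ is uncertain. Thus $v$ contributes at most $|E_v|+1$ to the sum. The sets $E_v$ on each level partition $N$, and there are $2k-2\le n$ non-root nodes. The sum is at most $nD+n\le2nD$. □

### 5.2 Masking the values

Fix a layout and an internal node $v$ of height $d$, and abbreviate $M_j=M(d,j)$ and $C=Y_{c(v)}$. Define a vector $\mathbf y_v$, indexed by $0,1,\dots,n$, by

$$y_v(0)=a_v(0)+a_v(C),\qquad y_v(j)=\begin{cases}-a_v(j), & j\in C,\\ a_v(j), & j\in N\setminus C.\end{cases}$$

By (4), each set $X$ with home $v$ satisfies

$$y_v(0)+\sum_{j\in X}y_v(j)=f(X). \tag{9}$$

The coordinates $y_v(1),\dots,y_v(n)$ are independent, and $y_v(j)$ is uniform on $M_j$ consecutive integers of absolute value less than $2M_j$. Given these coordinates, $y_v(0)$ is uniform on $M_0$ consecutive integers, and $0<y_v(0)<3M_0$.

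We compare $\mathbf y_v$ with a *reference vector* $\mathbf y_v^\circ$. Its coordinates are independent, and $y^\circ_v(j)$ is uniform on the $8M_j$ integers of $[-4M_j,4M_j)$. This distribution does not depend on the layout. The following lemma says that passing to the reference vector costs only a constant factor per equation, however many elements the equation involves.

**Lemma 4** *Let $A$ be a $0$–$1$ matrix of rank $r$ with columns $0,1,\dots,n$, whose column $0$ consists of ones. For every fixed layout and every vector $\mathbf t$,*
$$\Pr[A\mathbf y_v=\mathbf t]\le16^r\,\Pr[A\mathbf y_v^\circ=\mathbf t].$$

*Proof* If $A$ has no rows or the left-hand side is zero, there is nothing to prove. Otherwise, let $\bar{\mathbf y}$ be a possible value of $\mathbf y_v$ that solves the system. Delete redundant rows and bring the system to reduced row echelon form. Let $J$ be the set of the $r$ pivot columns and $F$ the set of the remaining columns. Notice that $0\in J$. The system becomes

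$$y(j)=\bar y(j)-\sum_{i\in F,\ i>j}R_{ji}\big(y(i)-\bar y(i)\big),\qquad j\in J. \tag{10}$$

Let $\delta$ be the absolute value of the determinant formed by the retained rows of $A$ and the columns in $J$. Then $1\le\delta\le(n+1)!$. By Cramer's rule, each $\delta R_{ji}$ is an integer and $|R_{ji}|\le(n+1)!$.

Call an integer vector $(y(i)\mid i\in F)$ *admissible* if all right-hand sides of (10) are integers. Let $\gamma$ and $\gamma^\circ$ be the probabilities that the restrictions of $\mathbf y_v$ and $\mathbf y^\circ_v$ to $F$ are admissible. Once the coordinates in $F$ are fixed, (10) prescribes all others. Therefore

$$\Pr[A\mathbf y_v=\mathbf t]\le\gamma\prod_{j\in J}\frac1{M_j}. \tag{11}$$

Now take any admissible vector in the range of the reference distribution. We have $|y(i)-\bar y(i)|\le6M_i$ for $i\in F$. Hence the values prescribed by (10) satisfy
$$|y(j)-\bar y(j)|\le6\,(n+1)!\sum_{i>j}M_i\le\frac{12\,(n+1)!}{\rho}M_j=M_j.$$
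Since $|\bar y(j)|<3M_j$, these values also lie in the range of the reference distribution. It follows that

$$\Pr[A\mathbf y^\circ_v=\mathbf t]=\gamma^\circ\prod_{j\in J}\frac1{8M_j}. \tag{12}$$

It remains to compare $\gamma$ and $\gamma^\circ$. Admissibility depends only on the residues of the coordinates modulo $\delta$. Under either distribution, the coordinates in $F$ are independent, and each is uniform on at least $\rho^2$ consecutive integers. Each residue thus has probability between $(1-1/\rho)/\delta$ and $(1+1/\rho)/\delta$. Consequently,
$$\gamma\le\Big(\frac{1+1/\rho}{1-1/\rho}\Big)^n\gamma^\circ\le e^{3n/\rho}\gamma^\circ\le2\gamma^\circ.$$
Together with (11) and (12), this proves the lemma, because $2\cdot8^r\le16^r$. □

### 5.3 Probability of finding the chain

We first estimate how strongly a collection of chain sets restricts the layout.

**Lemma 5** *Let $1\le m\le k-1$. The probability that $m$ given distinct sets are all proper chain sets of a random layout is at most*
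$$\theta_m=\big((k-m)!/k!\big)^b.$$

*Proof* The number of ways to divide $gb$ hidden elements among $g$ ordered blocks of size $b$ is $G(g)=\prod_{i=1}^g\binom{ib}{b}$. The factors increase with $i$ and the first equals 1, so $G(g)G(g')\le G(g+g'-1)$.

If the given sets are proper chain sets of some layout, they cut the $k$ blocks into consecutive groups of $g_0,\dots,g_m\ge1$ blocks and determine the elements of each group. The number of such layouts is $\prod_iG(g_i)\le G(k-m)$. Finally, $\binom{ib}{b}\ge i^b$ gives $G(k-m)/G(k)\le\theta_m$. □

Combining Lemmas 3–5, we obtain the estimate on which both lower bounds rest.

**Theorem 4** *Fix the chain values and a deterministic $(q,V)$-algorithm, and choose the layout and the coefficients independently and uniformly. For $1\le m\le k-1$, the probability that at least $m$ distinct proper chain sets are returned is at most*

$$2^V\,32^q\binom{2nD+q}{q}\,\theta_m. \tag{13}$$

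*Proof* To each transcript $T$ we assign a *code* with three parts:

1. for each call $(K,H,\boldsymbol\lambda)$ in turn, the $|H|$ bits that tell which elements of $H$ are in the returned set;
2. the sequence $z_1,z_2,\dots$;
3. for each call, one bit that tells whether the returned value is less than $\rho$.

We pad the three parts with zeros to lengths $V$, $q$ and $q$. By Lemma 3(ii), the number of codes is at most
$$S=2^{V+q}\binom{2nD+q}{q}.$$

For an internal node $v$, the sets of $T$ with home $v$ give a system of equations (9), whose matrix and right-hand side are read from $T$. Choose independent reference vectors for all internal nodes, and let $\mathcal E_T$ be the event that they satisfy all these systems.

We claim that the events $\mathcal E_T$ and $\mathcal E_{T'}$ are disjoint whenever $T\ne T'$ have the same code. The algorithm is deterministic, so neither transcript is a proper prefix of the other. Consider the first call at which they differ. The call itself is the same in both. The first part of the code shows that the returned set $X$ is the same, and Lemma 3(i) shows that its home is the same. Thus the values differ.

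If the home were a leaf, the value would be either $\rho$ or $\xi_{|X|/(b+1)}$, and the third part of the code would decide which. Hence the home is internal, and $T$ and $T'$ contain contradictory equations (9). This proves the claim, which implies

$$\sum_T\Pr[\mathcal E_T]\le S. \tag{14}$$

Next, fix a layout $\pi$. If the run has transcript $T$, then each $\mathbf y_v$ satisfies its system. These vectors are independent, and the systems contain at most $q$ equations in total. By Lemma 4,

$$\Pr[T\mid\pi]\le16^q\Pr[\mathcal E_T]. \tag{15}$$

The returned chain sets can be recognized in $T$ by their values. If $T$ contains at least $m$ distinct proper chain sets, then by Lemma 5 we have $\Pr[T\mid\pi]>0$ for at most a fraction $\theta_m$ of the layouts. For such a transcript, (15) gives $\Pr[T]\le\theta_m16^q\Pr[\mathcal E_T]$. Summing over these transcripts and using (14), we obtain (13). □

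We will use the logarithm of (13). Since $\binom{L+q}{q}\le(e(1+L/q))^q$ and $32e<2^7$, we have

$$\log\Big(32^q\binom{L+q}{q}\Big)\le\Psi(q,L),\qquad\text{where}\quad\Psi(q,L)=q\Big(7+\log\Big(1+\frac Lq\Big)\Big). \tag{16}$$

Here $\Psi(0,L)=0$. The function $\Psi$ is non-decreasing in both arguments. Moreover, $\Psi(\varepsilon L,L)/L$ depends only on $\varepsilon$ and tends to zero with $\varepsilon$.

## 6 Application to oracle lower bounds

In this section, we show that a correct algorithm must obtain many chain sets, and then apply Theorem 4.

### 6.1 Linear optimization over a submodular polyhedron intersected with a box

A minimization call can depend on the values of sets that it does not return. However, its answer does not change when the value of such a set is increased. This observation gives the following lemma.

**Lemma 6** *Let $k=2^D$ and $n=k(b+1)$ with $D,b\ge1$. Suppose that a randomized $(q,V)$-algorithm finds the optimal value of each instance (7), (8) with probability at least $2/3$. Then*
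$$V+\Psi(q,2nD)+2\ge b\log(k!).$$

*Proof* Choose the layout and the coefficients as in Sect. 5. Put $\xi_0=0$, and choose $\xi_1,\dots,\xi_k$ independently and uniformly from $\{1,\dots,12k\}$. Fix the random choices of the algorithm so that it errs with probability at most $1/3$ on this distribution.

For a fixed layout and fixed coefficients, call a vector $\boldsymbol\xi$ *lucky* if the algorithm is correct, some proper chain set is never returned, and all $\xi_i$ are less than $12k$. For a lucky $\boldsymbol\xi$, let $Y_i$ be the first proper chain set that is not returned. Let $\boldsymbol\xi'$ be obtained by increasing $\xi_i$ by one.

Consider any call of the run on $\boldsymbol\xi$. When we pass to $\boldsymbol\xi'$, the returned set keeps its value and no value decreases. The set therefore remains optimal in (3), no new minimizer appears, and it remains the smallest minimizer. By induction on the calls, the runs on $\boldsymbol\xi$ and $\boldsymbol\xi'$ coincide. By Lemma 2, the algorithm errs on $\boldsymbol\xi'$.

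The index $i$ can be recovered from the run on $\boldsymbol\xi'$, so the map $\boldsymbol\xi\mapsto\boldsymbol\xi'$ is injective. Hence the probability of a lucky vector is at most the probability of an error. The probability that some $\xi_i$ equals $12k$ is at most $1/12$. Thus all $k-1$ proper chain sets are returned with probability at least
$$\frac23-\frac13-\frac1{12}=\frac14.$$

Fix chain values for which the conditional probability of this event is at least $1/4$. By (7), a call for $\varphi$ is equivalent to a call of the same size for $f$, with each $\lambda(j)$ decreased by $U$. Apply Theorem 4 with $m=k-1$, for which $\theta_m=(k!)^{-b}$, and use (16). □

We can now prove the main result, for arbitrary $n$ and $k$.

**Theorem 5** *Let $n\ge64$ and $2\le k\le n$. Suppose that a randomized $(q,V)$-algorithm finds, with probability at least $2/3$, the optimal value of every instance of Problem (LP) with $n$ variables and at most $k$ distinct weights. Then*

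(i) $V+q\ge\frac1{1000}\,n\log k$;

(ii) $V\ge n\log\kappa-5n-\Psi(q,2n\log k)$, *where $\kappa=\min\{k,\,n/\log n\}$.*

*Both bounds hold even if all lower bounds are zero and $\varphi$ is a polymatroid rank function with integer values of $O(n^2\log^2n)$ bits.*

*Proof* Let $k'$ be a power of two with $2\le k'\le\min\{k,n/2\}$, and put $b=\lfloor n/k'\rfloor-1\ge1$. Take the instances of Sect. 4.3 with $k'$ markers and $k'(b+1)$ elements. Add dummy elements to reach $n$. They have weight $k'$, both their bounds are zero, and $\varphi$ does not depend on them. A call for the enlarged instance can be answered by one call of no larger size for the original instance. Lemma 6 therefore yields

$$V+\Psi(q,2n\log k)+2\ge b\log(k'!). \tag{17}$$

To prove (i), take $k'$ as large as possible. Then $\log k'\ge\max\{1,\log k-2\}\ge\frac13\log k$. Also, $(b+2)k'>n$ implies $bk'>n/3$. Since $\log(k'!)\ge\frac12k'\log k'$, the right-hand side of (17) is at least $\frac1{18}n\log k$. If (i) failed, the left-hand side would be at most
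$$\frac{8+\log2001}{1000}\,n\log k+2<\frac1{50}\,n\log k+2.$$
For $n\ge64$ this is less than $\frac1{18}n\log k$, a contradiction.

To prove (ii), let $k'$ be the largest power of two not exceeding $\kappa$. Then $\log k'>\log\kappa-1$, $k'\log k'\le n$ and $n-2k'<bk'\le n$. From $k'!\ge(k'/e)^{k'}$ we obtain
$$b\log(k'!)\ge(n-2k')\log k'-n\log e\ge n\log\kappa-(3+\log e)\,n.$$
Since $(3+\log e)n+2\le5n$, claim (ii) follows from (17). □

An optimal solution determines the optimal value, so the theorem applies to algorithms that find a solution as well. Comparing it with Theorem 3 gives matching bounds.

**Corollary 1** *In the model of Sect. 3.2, consider algorithms that find the optimal value of Problem (LP) with probability at least $2/3$ on all instances with $n$ variables and at most $k$ distinct weights, $2\le k\le n$.*

(i) *The smallest worst-case total cost of the calls is $\Theta(n\log k)$.*

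(ii) *If $k\to\infty$, then a $(q,V)$-algorithm with $q=o(n\log k)$ has $V\ge(1-o(1))\,n\log k$.*

(iii) *If $k=n$, then a $(q,V)$-algorithm with $q=O(n)$ has $V\ge n\log n-O(n\log\log n)$.*

*Proof* An algorithm of total cost at most $Q$ is a $(Q,Q)$-algorithm, so (i) follows from Theorems 3 and 5(i). For the other claims, use Theorem 5(ii). In (ii), we have $\log\kappa=(1-o(1))\log k$ and $\Psi(q,2n\log k)=o(n\log k)$. In (iii), we have $\log\kappa=\log n-\log\log n$ and $\Psi(q,2n\log n)=O(n\log\log n)$. □

*Remark 1* Consider any decomposition scheme for Problem (LP) in this model that creates $O(n)$ subproblems and uses one minimization and $O(1)$ evaluations for each. Suppose that the subproblems on each level have disjoint ground sets. Each level then contributes at most $n$ to $V$. By Corollary 1(iii), the worst-case depth is at least $\log n-O(\log\log n)$, whatever the splitting rule. The median rule of [12] is thus optimal up to an additive term $O(\log\log n)$.

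### 6.2 Randomized submodular function minimization

We now allow evaluations only. In this case a chain value can be decreased, as well as increased, without the algorithm noticing until it evaluates the corresponding set.

**Theorem 6** *Suppose that a randomized algorithm makes at most $q$ evaluations and, for every submodular function on $n$ elements that vanishes at the empty set, decides with probability at least $2/3$ whether the minimum is negative. Then $q=\Omega(n\log n)$. The same bound holds for finding a minimizer, and both bounds hold for functions with integer values of $O(n^2\log^2n)$ bits.*

*Proof* A minimizer and one further evaluation solve the decision problem, so it suffices to treat the latter. Since dummy elements can be added, we may assume that $n=2k$ with $k=2^D$. Take $b=1$.

Fix a layout and coefficients. Let $f_*$ be the function (4) with all chain values equal to 1. For $1\le i\le k-1$, let $f_i$ be obtained from $f_*$ by setting $\xi_i=0$. By Lemma 1, the functions $f_*-1$ and $f_i-1$ are submodular. They vanish at the empty set, and their minima are $0$ and $-1$, respectively.

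With the same random choices, the runs on these two functions coincide unless $Y_i$ is evaluated. The probabilities of the answer "negative" differ by at least $1/3$. Hence the run on $f_*-1$ evaluates $Y_i$ with probability at least $1/3$, for each $i$.

The expected fraction of proper chain sets evaluated in that run is therefore at least $1/3$. As the fraction never exceeds 1, it is at least $1/6$ with probability at least $1/5$. Average over the layout and the coefficients, and fix the random choices of the algorithm so that this probability is still at least $1/5$.

Apply Theorem 4 with $V=0$ and $m=\lceil(k-1)/6\rceil$. We have $k!/(k-m)!\ge(k!)^{m/k}\ge(k/e)^m$. By (16),
$$\Psi(q,2nD)\ge\frac{k-1}{6}\log\frac ke-\log5=\Omega(nD).$$
By the properties of $\Psi$ stated after (16), $q=\Omega(nD)=\Omega(n\log n)$. □

## 7 Conclusions

We have determined the worst-case cost of Problem (LP) when the rank function is available only through a minimization routine of linear cost. The decomposition algorithm of [12] is optimal in this model, even against randomized algorithms with unit-cost evaluations. Among algorithms with $o(n\log n)$ calls, the total size of its subproblems is optimal up to lower-order terms. The same instances give an $\Omega(n\log n)$ evaluation bound for randomized submodular function minimization.

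These are oracle bounds. We do not claim that the hard functions arise from scheduling models, and a particular scheduling problem may admit a faster algorithm. Theorem 5 shows that the factor $\log n$ can be saved only by using further properties of the rank function or of the routine that minimizes it.

Two questions remain open. The first is whether the bound of [12, Theorem 4] can be improved when the cost of a call grows faster than linearly in its size. The second is whether our bounds hold for functions with polynomially bounded integer values, since the proofs of Lemmas 1 and 4 rely on widely separated scales.
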